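\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\clos}{\mathrm{CLOS}}
\newcommand{\Loss}{\textnormal{\textsc{Loss}}}

\title{\textbf{PAC Learning with Improvements by Counting Subsamples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the people being classified can improve in order to be accepted, a single false positive may attract a large part of the population. A learner can avoid this by accepting only those points that its positive examples force it to accept. Attias, Blum, Naggita, Saless, Sharma and Walter showed that this rule learns every intersection-closed class of VC dimension $d$ from $O(\frac1\epsilon(d+\log\frac1\delta))$ examples, whatever improvements are available. Their proof imports the optimal PAC bound for the closure algorithm, which is where the difficulty lies.

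In this paper we prove the whole theorem from the definitions. If the rule has error above $\epsilon$ after $m$ examples, then at least $2^{m-d}$ subsamples give a hypothesis that has error above $\epsilon$ and yet fits all the other examples. By the binomial theorem, the expected number of such subsamples is at most $(2-\epsilon)^m$. Markov's inequality then bounds the probability of failure by $2^d(1-\epsilon/2)^m$.
\end{abstract}

\section{Introduction}

A licensing board that publishes its requirements should expect candidates to train until they meet them. If the requirements are somewhat too strict, many qualified candidates will still get through after extra work. If they admit even one unqualified profile, many candidates may train toward that profile. Attias et al.~\cite{ABN25} formalized this situation as \emph{PAC learning with improvements}. They showed that finite VC dimension does not ensure learnability in their model, and that the ability to improve sometimes makes zero error attainable.

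Their main general result \cite[Theorem~4.7]{ABN25} says that an intersection-closed class of VC dimension $d$ is learnable from $O(\frac1\epsilon(d+\log\frac1\delta))$ examples, for every distribution and every improvement function. The learner is the closure algorithm. It has no false positives, so improvements cannot hurt it. The substance of the theorem is therefore the bound on its ordinary error, with no factor $\log\frac1\epsilon$ and with $d$ and $\log\frac1\delta$ entering additively. For this, \cite{ABN25} cites Auer and Ortner~\cite{AO07} and Darnst\"adt~\cite{Dar15}. We show that computing one expectation is enough.

The paper contains the following.
\begin{itemize}
\item In Section~\ref{sec:main}, we give a self-contained proof of the theorem, with the explicit sample size $\frac2\epsilon(d\ln2+\ln\frac1\delta)$. The only probabilistic facts used are independence and Markov's inequality.
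\item In Section~\ref{sec:converse}, we give a short proof of the accompanying converse for proper learners \cite[Theorem~4.8]{ABN25}.
\end{itemize}

\paragraph{Related Work.}
The closure algorithm goes back to Natarajan~\cite{Nat87} and to Helmbold, Sloan and Warmuth~\cite{HSW90}. The latter observed that a minimal set of examples generating a given closure is shattered. Together with the compression argument of Littlestone and Warmuth~\cite{LW86}, a union bound over subsamples of size at most $d$, this gives the desired sample size up to a factor $\log\frac1\epsilon$. Auer and Ortner~\cite{AO07} replaced that factor by $\log d$. Darnst\"adt~\cite{Dar15} removed it using the disagreement coefficient, and Hanneke~\cite{Han16} gave another proof through a general bound for shrinking error regions.

The simplest earlier proof that we know, and the closest to ours, uses the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy \cite[Theorem~15]{BHMZ20}; see also \cite{HK21}. They exploit the fact that any subsample containing the $d$ generating examples gives the same hypothesis. They design a small family of subsamples, each omitting many examples, such that any $d$ examples lie together in one of them. To build it, they cut the sample into $2d$ nearly equal blocks and take all unions of $d$ blocks. They then estimate the size of the family and the number of omitted examples, and apply a union bound. For $m>2d$ this gives error at most $\frac{2}{m-2d}(d\ln4+\ln\frac1\delta)$.

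Our proof uses the same fact but needs no construction. We take \emph{all} subsamples, and divide by the number of them that witness each failure. The blocks, the covering family, the estimates of its parameters and the restriction on $m$ all disappear, and the bound becomes $\frac2m(d\ln2+\ln\frac1\delta)$.

Of the three steps in our proof, the first is from \cite{ABN25} and the second from \cite{HSW90}. The route through \cite{BHMZ20} needs both as well, and we prove both in full. The contribution is the count in the third step, which we have not found in the literature. Its estimate for one fixed subsample is that of \cite{LW86}. The idea that a random subsample retains a small defining set with substantial probability is familiar from Clarkson and Shor~\cite{CS89}. Appendix~\ref{app:related} discusses related bounds from scenario optimization.

\section{Formal Setting: PAC Learning with Improvements}\label{sec:setting}

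We work in the model of \cite{ABN25} and identify each classifier with the set of points that it labels positive. There is an instance space $\cX$, a class $\cH\subseteq2^{\cX}$, an unknown target $f^*\in\cH$ and an unknown distribution $\cD$ on $\cX$. An \emph{improvement function} $\Delta:\cX\to2^{\cX}$ specifies the points that each agent can reach. Once a hypothesis $h$ is published, a rejected agent moves to an accepted point if it can. The possible final positions of $x$ thus form the set
\[
\Delta_h(x)=
\begin{cases}
\Delta(x)\cap h & \text{if } x\notin h \text{ and } \Delta(x)\cap h\neq\emptyset,\\
\{x\} & \text{otherwise.}
\end{cases}
\]
The learner is charged for $x$ if any of these positions is misclassified:
\[
\Loss_{\cD}(h,f^*)=\PP_{x\sim\cD}\bigl[\,h \text{ and } f^* \text{ disagree at some } x'\in\Delta_h(x)\,\bigr].
\]

\begin{definition}[PAC learning with improvements \cite{ABN25}]
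A learner \emph{PAC-learns $\cH$ with improvements}, with respect to $\Delta$ and $\cD$ and with sample size $m=m(\epsilon,\delta)$, if the following holds for all $f^*\in\cH$ and $\epsilon,\delta\in(0,1)$. Given independent $x_1,\dots,x_m\sim\cD$ labeled by $f^*$, its output $h$ satisfies $\Loss_{\cD}(h,f^*)\le\epsilon$ with probability at least $1-\delta$. The learner is \emph{proper} if its output always belongs to $\cH$.
\end{definition}

A set is \emph{shattered} by $\cH$ if each of its subsets is its intersection with some member of $\cH$. The VC dimension of $\cH$ is the largest size of a shattered set. We write $[m]=\{1,\dots,m\}$. As usual, the events under discussion are assumed measurable, which is automatic when $\cX$ is countable.

\section{PAC Learning of Intersection-Closed Classes}

We first recall the closure operator and the learner built on it.

\begin{definition}[Closure]\label{def:closure}
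If $A\subseteq\cX$ is contained in some member of $\cH$, its \emph{closure} $\clos(A)$ is the intersection of all members of $\cH$ that contain it. The class is \emph{intersection-closed} if $\clos(A)\in\cH$ for every finite such $A$. The \emph{closure algorithm} outputs the closure of the positive examples in its sample.
\end{definition}

Every class that is intersection-closed in the sense of \cite{ABN25} satisfies this definition. We will use two immediate properties. Enlarging $A$ can only enlarge $\clos(A)$. Adding a point of $\clos(A)$ to $A$ leaves the closure unchanged, since the same members of $\cH$ contain both sets.

\subsection{Sample Complexity of the Closure Algorithm}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cH$ be an intersection-closed class of VC dimension $d<\infty$. For every improvement function $\Delta$, distribution $\cD$, target $f^*\in\cH$ and $\epsilon\in(0,1)$, the output $h\in\cH$ of the closure algorithm on $m$ examples satisfies
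\[
\PP\bigl[\Loss_{\cD}(h,f^*)>\epsilon\bigr]\le 2^d\Bigl(1-\frac\epsilon2\Bigr)^m .
\]
In particular, the closure algorithm PAC-learns $\cH$ with improvements from any sample of size $m\ge\frac2\epsilon\bigl(d\ln2+\ln\frac1\delta\bigr)$.
\end{theorem}

\begin{proof}
For $I\subseteq[m]$, let $h_I$ be the closure of the positive examples among $(x_i)_{i\in I}$. Then $h=h_{[m]}$, and $h_I\subseteq h_J\subseteq f^*$ whenever $I\subseteq J$.

\medskip\noindent
\emph{Step 1: the loss is at most $\cD(f^*\setminus h)$.}
Suppose $h$ and $f^*$ disagree at $x'\in\Delta_h(x)$. Since $h\subseteq f^*$, we have $x'\in f^*\setminus h$. Agents move only to points of $h$, so $x=x'\in f^*\setminus h$.

\medskip\noindent
\emph{Step 2: for every sample, at least $2^{m-d}$ sets $I$ have $h_I=h$.}
Take an inclusion-minimal $B\subseteq[m]$ with $h_B=h$. For $i\in B$, the point $x_i$ is positive and lies outside $h_{B\setminus\{i\}}$, since otherwise $i$ could be dropped. Hence, for all $A\subseteq B$ and $i\in B$, we have $x_i\in h_A$ exactly when $i\in A$. As each $h_A$ belongs to $\cH$, the points $(x_i)_{i\in B}$ are distinct and shattered, so $|B|\le d$. All $2^{m-|B|}$ sets $I\supseteq B$ have $h_I=h$.

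\medskip\noindent
\emph{Step 3: the count.}
Call $I\subseteq[m]$ \emph{misleading} if $f^*\setminus h_I$ has mass greater than $\epsilon$ but contains no $x_j$ with $j\notin I$. For fixed $I$, these $m-|I|$ examples are independent of each other and of $h_I$, so $I$ is misleading with probability at most $(1-\epsilon)^{m-|I|}$. The number $N$ of misleading sets therefore satisfies
\[
\EE[N]\le\sum_{I\subseteq[m]}(1-\epsilon)^{m-|I|}=(2-\epsilon)^m .
\]
No example lies in $f^*\setminus h$. So if $\cD(f^*\setminus h)>\epsilon$, then every $I$ with $h_I=h$ is misleading. By Steps 1 and 2 and Markov's inequality,
\[
\PP\bigl[\Loss_{\cD}(h,f^*)>\epsilon\bigr]
\le\PP\bigl[N\ge2^{m-d}\bigr]
\le\frac{(2-\epsilon)^m}{2^{m-d}}
=2^d\Bigl(1-\frac\epsilon2\Bigr)^m .
\]
This is at most $2^de^{-\epsilon m/2}$, which is at most $\delta$ for the stated $m$.
\end{proof}

The bound of \cite{ABN25} for thresholds, including its zero-error guarantee, follows from the case $d=1$.

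\begin{example}[Zero error for thresholds]
Let $\cX=[0,1]$ and $\cH=\{[t,1]:t\in[0,1]\}$, let $\cD$ be uniform, and let agents move by at most $r$. The proof bounds $\cD(f^*\setminus h)$ itself. Thus, for $m\ge\frac2\epsilon\ln\frac2\delta$, with probability at least $1-\delta$ the set $f^*\setminus h$ is an interval of length at most $\epsilon$ ending at the learned threshold. Agents within distance $r$ of that threshold move into $h$ and are classified correctly. The loss is then at most $\max\{\epsilon-r,0\}$, which vanishes for $\epsilon\le r$.
\end{example}

\begin{remark}[Better constants]
Fix $t>0$ and count each misleading set $I$ with weight $t^{m-|I|}$. The expected total weight is at most $(1+t(1-\epsilon))^m$, and the supersets of $B$ have total weight at least $(1+t)^{m-d}$. The probability of failure is therefore at most
\[
(1+t)^d\Bigl(1-\frac{t\epsilon}{1+t}\Bigr)^m\le\exp\Bigl(td-\frac{t\epsilon m}{1+t}\Bigr).
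\]
If $\epsilon m\ge d(1+t)^2$, the exponent is at most $-t^2d$. For $d\ge1$, taking $t=\sqrt{\ln(1/\delta)/d}$ shows that $m\ge\frac1\epsilon\bigl(\sqrt d+\sqrt{\ln(1/\delta)}\bigr)^2$ examples suffice.
\end{remark}

\subsection{Proper Learning without Intersection-Closure}\label{sec:converse}

On a finite instance space, Definition~\ref{def:closure} says exactly that $h_1\cap h_2\in\cH$ for all $h_1,h_2\in\cH$. We state the converse with this pairwise condition, which \cite{ABN25} also gives for finite classes.\footnote{The general definition in \cite{ABN25} sets the closure equal to the whole space when no concept contains $A$, and asks that this too belong to the class. The converse must be read without that extra requirement. The class $\{\emptyset,\{a\},\{b\}\}$ on $\{a,b,z\}$ violates it, even after deleting $z$, but is properly learnable by Theorem~\ref{thm:main}.} The device of one negative agent that moves freely is theirs, and was also used by Sharma and Sun~\cite{SS25}. Starting from a pair of concepts lets us avoid minimal consistent hypotheses and the associated case analysis.

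\begin{theorem}\label{thm:converse}
Let $\cX$ be finite, and suppose some $z\in\cX$ lies in no member of $\cH$. If $\cH$ is not intersection-closed, then there are $\cD$ and $\Delta$ with respect to which no proper learner PAC-learns $\cH$ with improvements.
\end{theorem}

\begin{proof}
Choose $h_1,h_2\in\cH$ with $C=h_1\cap h_2\notin\cH$. Let $\cD$ be uniform on $C\cup\{z\}$. Put $\Delta(z)=\cX$, and $\Delta(x)=\{x\}$ for $x\ne z$.

Suppose $h\in\cH$ has loss zero for the target $h_i$. Then $C\subseteq h$, because the points of $C$ are positive and cannot move. Also $h\subseteq h_i$, because $z\notin h$ and $z$ can move to every point of $h$. Loss zero for both targets would force $h=C$. Hence every $h\in\cH$ has loss at least $1/(|C|+1)$ for one of them.

The two targets agree on $C\cup\{z\}$, so the learner's output has the same distribution under both. Whatever the sample size, for one of the targets the loss is at least $1/(|C|+1)$ with probability at least $1/2$.
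\end{proof}

\section{Discussion}

The classical compression bound asks whether some small subsample is misleading, and pays a logarithm for the number of candidates. When the closure algorithm fails, at least a $2^{-d}$ fraction of all subsamples are misleading. This fraction does not depend on $m$, which is why no logarithm appears.

Step 3 uses nothing else about closures. Suppose a deterministic learner always fits its sample, and every sample contains at most $k$ examples such that all subsamples containing them give the same output. Replacing $f^*\setminus h_I$ by the error region of the output on $I$ shows that the ordinary error exceeds $\epsilon$ with probability at most $2^k(1-\epsilon/2)^m$. The count thus also covers the stable compression schemes of \cite{BHMZ20}. Passing from ordinary error to the loss with improvements, as in Step 1, additionally uses the absence of false positives.

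\appendix
\section{Additional Related Work}\label{app:related}

\paragraph{Scenario optimization.}
Campi and Garatti~\cite{CG23} proved sharp bounds for stable compression by infinite-dimensional duality. Elementary proofs of bounds of this type were given by Berger~\cite{Ber25} and by Paccagnan and Tirlea~\cite{PT26}. Both use exchangeability and compare, across sample sizes, the probability that a given index set is the compression set. Both therefore need that set to be uniquely determined. Berger arranges this by augmenting the problem, while Paccagnan and Tirlea first assume that the distribution has no atoms and then remove the assumption. Our count needs no such reduction, because the set $B$ serves only to bound $N$ from below on a fixed sample.

Calafiore~\cite{Cal26} obtained the sharp tail $\sum_{j\le d}\binom mj\epsilon^j(1-\epsilon)^{m-j}$ for LP-type decision rules, a family that includes the closure algorithm. That bound is numerically stronger than ours. What we add is a simpler proof of the optimal order of growth.

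\paragraph{Learning with improvements.}
Sharma and Sun~\cite{SS25} characterize proper learnability for all improvement functions by finite VC dimension together with a weakening of intersection-closure, which they call being nearly minimally consistent. As in \cite{ABN25}, their upper bound takes its estimate of the ordinary error from earlier work.

\end{document}
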